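\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar F}
\newcommand{\G}{\bar G}
\newcommand{\U}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1_{\{\alpha>X\}}}

\begin{document}
\title{Sharp Risk Aversion Thresholds for Pure Equilibrium Uniqueness in Linear Cournot Competition with Demand Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear Cournot model with a random demand intercept, \citet{LM20} show that risk neutral firms have a unique pure equilibrium if the intercept has decreasing mean residual demand (DMRD) or an increasing generalized failure rate (IGFR). We determine how much risk aversion each condition tolerates. Consider $n\ge2$ identical firms with positive marginal cost, whose relative risk aversion is non-decreasing in wealth and bounded by $R$. The IGFR property guarantees at most one pure equilibrium if and only if $R\le(\sqrt{n^2+n}+\sqrt2)^2/(n-1)^2$. For an increasing failure rate, the exact bound is $(n+1)/(\sqrt n-1)^2$. A log-concave density suffices for every finite $R$, whereas DMRD suffices for no $R>0$. Above each threshold, we construct a market with constant relative risk aversion and at least three equilibria.
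\end{abstract}

\noindent{\small\textbf{Keywords:} Cournot Model, Demand Uncertainty, Risk Aversion, Multiple Equilibria\\
\textbf{JEL Classification:} C72, D43, D81}

\section{Introduction}
\citet{LM20} study the Cournot market of \citet{Lag06}, in which firms choose their outputs before they learn the intercept of a linear demand and the price cannot fall below zero. Such a market may have several equilibria \citep{Lag07,Gr08}. They rule this out if the intercept has the decreasing mean residual demand (DMRD) or the increasing generalized failure rate (IGFR) property. Each of these classes contains the distributions with an increasing failure rate (IFR), and each is contained in the class with decreasing generalized mean residual demand (DGMRD). Although uncertainty is the subject of the model, the firms are assumed to be indifferent to risk.

In this note, we find the exact extent to which risk neutrality can be relaxed. We consider $n\ge2$ identical firms with positive marginal cost that maximize the expected utility of their wealth. Their relative risk aversion is non-decreasing, as hypothesized by \citet{Ar71}, and at most $R$. This includes risk neutrality and constant relative risk aversion (CRRA). Table~\ref{tab} gives, for each class of distributions, the largest $R$ for which every such market has at most one pure equilibrium. Sufficiency is proved in Theorem~\ref{thm:main}. Theorems~\ref{thm:sharp} and~\ref{thm:dmrd} show that every larger $R$ admits at least three equilibria, already for CRRA firms.

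\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\hline
Demand intercept & Threshold for $R$ & $n=2$ & $n=3$ & $n=5$ & $n=10$\\
\hline
Log-concave density & $+\infty$ &&&&\\
IFR & $(n+1)/(\sqrt n-1)^2$ & 17.49 & 7.46 & 3.93 & 2.35\\
IGFR & $(\sqrt{n^2+n}+\sqrt2)^2/(n-1)^2$ & 14.93 & 5.95 & 2.97 & 1.75\\
DMRD or DGMRD & $0$ &&&&\\
\hline
\end{tabular}
\caption{\small Exact thresholds for identical firms with non-decreasing relative risk aversion and positive marginal cost. The guarantee still holds at each finite threshold.}
\label{tab}
\end{table}

Thus the two conditions of \citet{LM20} behave very differently. The DMRD result does not extend to any positive degree of risk aversion. The IGFR result extends to a range that shrinks with the number of competitors, and logarithmic utility, $R=1$, is the last case that is covered for all $n$. For $R\le1$, the firms need not be identical (Corollary~\ref{cor:hetero}).

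Other work on Cournot uniqueness weakens the conditions on the price function, see \citet{MQ13,MQ18}, \citet{Ew14} and \citet{MS19}. It concerns payoffs of the form revenue minus cost, and expected utility does not in general have this form. Concerning risk aversion, \citet{As02} studies its effect on best responses in oligopoly, \citet{CL12} use the IGFR property in the pricing problem of a single risk averse seller, and \citet{GLP18} exhibit multiple competitive equilibria among agents with coherent risk measures. We are not aware of an earlier sharp bound on risk aversion for any of the failure rate or mean residual demand classes in this model.

\subsection{Outline}
Section~\ref{sec:model} introduces the game and the classes of distributions. Section~\ref{sec:suff} proves uniqueness up to the thresholds, and Section~\ref{sec:mult} constructs the markets that show them to be exact.

\section{Model and Definitions}\label{sec:model}
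\subsection{Cournot Model}
There are $n\ge2$ firms, each with marginal cost $c>0$ and initial wealth $W>0$.\footnote{We exclude $c=0$, where a bounded intercept leads to degenerate equilibria in which the price is surely zero.} Firm $i$ chooses an output $x_i\in[0,W/c)$, so that its wealth remains positive. At total output $X$, the price is $(\alpha-X)_+$. The intercept $\alpha\ge0$ has distribution function $F$, density $f$, tail $\F=1-F$ and mean $c<\ex\alpha<+\infty$. We write $H\le+\infty$ for the upper end of its support and $P(X):=\ex(\alpha-X)_+$ for the expected price. A firm that produces $x$ while its rivals produce $y$ in total obtains
\[
U(x;y):=\ex\,u\big(W+x\left((\alpha-x-y)_+-c\right)\big).
\]
For $0\le R<+\infty$, let $\U_R$ be the set of twice continuously differentiable $u:(0,+\infty)\to\mathbb R$ with $u'>0$ whose \emph{relative risk aversion} $r(w):=-wu''(w)/u'(w)$ is non-decreasing and takes values in $[0,R]$. We assume throughout that $u\in\U_R$. The firms are \emph{CRRA with coefficient $R$} if $u'(w)=w^{-R}$. For $R=0$, this is the game of \citet{Lag06}, apart from the bound $W/c$ on outputs, which can be taken arbitrarily large.

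By an equilibrium we always mean a Nash equilibrium in pure strategies. With $Z:=(\alpha-X)_+-c$, define
\begin{equation}\label{eq:Phi}
\Phi(x,X):=\ex\left[u'(W+xZ)\left(Z-x\ind\right)\right],\qquad 0\le x<W/c,\quad X\ge0 .
\end{equation}
By dominated convergence, $\Phi$ is continuous and $\partial U(x;y)/\partial x=\Phi(x,x+y)$. Hence every equilibrium satisfies
\begin{equation}\label{eq:foc}
\Phi(x_i,X)\le0,\quad\text{with equality if }x_i>0 .
\end{equation}
Note that $\Phi(0,X)=u'(W)(P(X)-c)$, so that $\Phi(0,0)>0$, and that $\Phi(x,X)<0$ for $X\ge H$.

We will differentiate $\Phi$ along lines $X=y+kx$, with $y\ge0$ and $k\ge1$. Splitting \eqref{eq:Phi} at $\alpha=X$ and applying Leibniz's rule gives, for $x>0$,
\begin{equation}\label{eq:der}
\begin{split}
\frac{\mathrm d}{\mathrm dx}\Phi(x,y+kx)={}&kx\,u'(W-cx)f(X)+c^2u''(W-cx)F(X)\\
&+\ex\left[\ind\left(u''(W+xZ)(Z-x)(Z-kx)-(k+1)u'(W+xZ)\right)\right].
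\end{split}
\end{equation}
This holds where $f$ is continuous. At a jump of $f$, it gives the one-sided derivatives, with the corresponding one-sided limit in place of $f(X)$. Differentiation under the expectation is justified by $|u''(w)|\le Ru'(w)/w$, which makes the integrand $O(1+\alpha)$ locally uniformly in $x$.

Equation \eqref{eq:der} with $k=n$ displays the source of multiplicity. In states with $x<Z<nx$, a firm gains from expanding alone but loses if all firms expand. A joint expansion therefore raises its marginal utility in states in which it would like to expand further.

\subsection{Probabilistic Notions}
For $0<t<H$, let $h(t):=f(t)/\F(t)$ be the \emph{failure rate} and $m(t):=P(t)/\F(t)$ the \emph{mean residual demand}. The intercept is IFR if $h(t)$ is non-decreasing and IGFR if $th(t)$ is non-decreasing. It is DMRD if $m(t)$ is non-increasing and DGMRD if $m(t)/t$ is non-increasing. A log-concave density implies IFR, and IFR implies both IGFR and DMRD \citep{BB05,La06}. Clearly, DMRD implies DGMRD. If $\alpha$ is IGFR, we take $h$ to be right-continuous, so that $f(t-)\le f(t+)=f(t)$ on $(0,H)$.

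\begin{remark}\label{rem:units}
Dividing $\alpha$, $c$ and all outputs by $s>0$, dividing $W$ by $s^2$ and replacing $u$ by $u(s^2\,\cdot)$ gives an equivalent game. This change of units preserves $\U_R$ and all the above classes.
\end{remark}

\section{Sufficient Conditions}\label{sec:suff}
For positive marginal cost, the result that we set out to extend reads as follows.

\begin{theorem}[\citealp{LM20}]\label{thm:LM}
If the firms are risk neutral, their outputs are unrestricted and $\alpha$ is DMRD or IGFR, then the equilibrium is unique.
\end{theorem}

To treat the two failure rate classes together, we let $\gamma=0$ stand for IFR and $\gamma=1$ for IGFR. For real $k>1$, put
\begin{equation}\label{eq:T}
T_\gamma(k):=\min_{1<z<k}\frac{z\left(k+1-\gamma(z-1)\right)}{(z-1)(k-z)},
\end{equation}
and let $T_\gamma(1):=+\infty$. With $t=(z-1)/(k-z)$ and $d=k+1-\gamma(k-1)$, the quotient in \eqref{eq:T} equals $(k-1)^{-2}\left(k(k+1)+d+kdt+(k+1)/t\right)$. Its minimum over $t>0$ is $(k-1)^{-2}(\sqrt{k^2+k}+\sqrt d)^2$, that is,
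\[
T_0(k)=\frac{k+1}{(\sqrt k-1)^2},\qquad T_1(k)=\left(\frac{\sqrt{k^2+k}+\sqrt2}{k-1}\right)^2 .
\]
Both functions decrease to $1$ as $k\to+\infty$.

\begin{theorem}\label{thm:main}
Let $c>0$ and $u\in\U_R$. The game has at most one equilibrium in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\alpha$ has a log-concave density;
\item $\alpha$ is IFR and $R\le T_0(n)$;
\item $\alpha$ is IGFR and $R\le T_1(n)$;
\item $\alpha$ is DGMRD and $R=0$.
\end{enumerate}
In cases (i)--(iii), an equilibrium exists if $W$ is large enough that $P(nW/c)<c$.
\end{theorem}

Case (iv) is the familiar case of monotone price elasticity \citep[cf.][]{MQ13} and is listed only to complete Table~\ref{tab}. The proof needs two lemmas. Both use the following elementary fact: if a continuous function on an interval has negative one-sided derivatives at each of its zeros, then it has at most one zero, and it is positive before and negative after that zero. The first lemma is a covariance argument of the kind used by \citet{Ar71}.

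\begin{lemma}\label{lem:sym}
If $\Phi(x,X)\le0$, then $\Phi(x',X)<0$ for all $x'\in(x,W/c)$. Consequently, in every equilibrium all firms produce the same output $x>0$, and $\Phi(x,nx)=0$.
\end{lemma}
\begin{proof}
We may assume $X<H$. Since $u'(W+x'Z)Z\le u'(W)Z$, we have $\Phi(x',X)<\Phi(0,X)$ for $x'>0$, which settles the case $x=0$. For $x>0$, let $e(z):=r(W+xz)\,z/(W+xz)$. This function is non-positive for $z\le0$ and non-decreasing for $z\ge0$, so $(e(Z)-e(x))(Z-x\ind)\ge0$. Therefore
\begin{align*}
\frac{\partial\Phi}{\partial x}&=-\ex\left[e(Z)u'(W+xZ)(Z-x\ind)\right]-\ex\left[u'(W+xZ)\ind\right]\\
&<-e(x)\Phi(x,X).
\end{align*}
The derivative is thus negative at every zero, which proves the first claim. The second follows from \eqref{eq:foc} and $\Phi(0,0)>0$.
\end{proof}

The next lemma is the main step. We will use it with $k=1$ for a single firm's problem and with $k=n$ for the industry.

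\begin{lemma}\label{lem:key}
Let $y\ge0$ and $k\ge1$ be real. Suppose that $\alpha$ is IFR and $R\le T_0(k)$, or that $\alpha$ is IGFR and $R\le T_1(k)$. If $x\mapsto\Phi(x,y+kx)$ vanishes at $x^*>0$, then it is positive on $(0,x^*)$ and negative on $(x^*,W/c)$.
\end{lemma}
\begin{proof}
It suffices to show that each one-sided derivative $D$ at a zero $x^*$ is negative. By Remark~\ref{rem:units}, we may take $x^*=1$. Then $W>c$ and $k\le X:=y+k<H$. Let $G$ be the distribution function of $\alpha-X-c$, let $\G=1-G$ and $h_0:=h(X)$. For $z\ge-c$, put
\begin{gather*}
v(z):=u'(W+z),\qquad A(z):=-\frac{v'(z)}{v(z)}=\frac{r(W+z)}{W+z},\qquad \phi(z):=(z-1)v(z),\\
K_\mu(z):=A(z)(z-1)(k-z)-(k+1)+\mu(z-1).
\end{gather*}
We have $K_0<0$ everywhere. This is clear outside $(1,k)$, and inside it follows from $A(z)\le R/(W+z)$ and \eqref{eq:T}. Dropping the second term of \eqref{eq:der}, which is non-positive, we obtain $D\le I_-+I_+$, where
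\[
I_-:=kh_0v(-c)\G(-c)+\int_{-c}^1vK_0\dd G,\qquad I_+:=\int_1^\infty vK_0\dd G\le0 .
\]
If $h_0=0$, then $D<0$ at once, so let $h_0>0$. Put $N:=-\int_{-c}^1\phi\dd G$ and $Q:=\int_1^\infty\phi\dd G$. The equation $\Phi(1,X)=0$ reads $Q-N=cv(-c)F(X)$, and hence $Q\ge N\ge0$. Since $t^\gamma h(t)$ is non-decreasing and $X\ge k$, we also have
\begin{equation}\label{eq:haz}
\mathrm dG(z)\ge h_0\,\omega(z)\G(z)\dd z\quad\text{for }z\ge-c,\qquad\text{where }\omega(z):=\left(\frac{k}{k+c+z}\right)^{\gamma}.
\end{equation}

\emph{Step 1: reduction to a choice of two multipliers.} Suppose that there are constants $\mu$ and $\lambda>k/(1+c)$ such that, with $S:=\omega vK_\mu+\lambda\phi'$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $K_\mu\le0$ on $[-c,+\infty)$;
\item $S\le0$ on $[1,+\infty)$;
\item $\int_{-c}^tS(z)\dd z\le0$ for all $t\in[-c,1]$.
\end{enumerate}
Integration by parts gives
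\[
\int_{-c}^1\phi'\G\dd z=(1+c)v(-c)\G(-c)-N,\qquad\int_1^\infty\phi'\G\dd z=Q .
\]
Since $\G$ is non-negative and non-increasing, (c) implies $\int_{-c}^1S\G\dd z\le0$. By (a) and \eqref{eq:haz},
\[
vK_0\dd G=vK_\mu\dd G-\mu\phi\dd G\le h_0(S-\lambda\phi')\G\dd z-\mu\phi\dd G .
\]
Integrating on each side of $1$ and writing $\nu:=\mu+h_0\lambda$, we find
\[
I_-\le\nu N+h_0\left(k-\lambda(1+c)\right)v(-c)\G(-c)<\nu N,\qquad I_+\le-\nu Q .
\]
If $\nu\ge0$, then $D<\nu(N-Q)\le0$. If $\nu<0$, we use $I_+\le0$ instead and get $D<\nu N\le0$. It remains to find $\mu$ and $\lambda$.

\emph{Step 2: the IFR case.} Take $\mu=0$ and $\lambda=k$. Then (a) holds. Since $\phi'=v\,(1-A(z-1))$, we have $S=z(z-1)v'-v$, which is negative outside $(0,1)$. For $t\in[0,1]$, integration by parts gives
\[
\int_0^tS\dd z=-t(1-t)v(t)-2\int_0^tzv(z)\dd z\le0 .
\]
This proves (b) and (c).

\emph{Step 3: the IGFR case.} Put
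\[
\theta:=\frac{k+1}{k+1+c},\qquad\beta:=\frac{1-\theta}{1+\theta}=\frac{c}{2k+2+c},\qquad\rho(z):=(z+\beta)A(z)=r(W+z)\frac{z+\beta}{z+W}.
\]
Since $\beta<c<W$, the function $\rho$ is non-positive on $[-c,-\beta]$ and non-decreasing on $[-\beta,+\infty)$. We choose
\[
\sigma:=\min\{1,\rho(1)\},\qquad\mu:=(1+\theta)\sigma-\theta\in[-\theta,1],\qquad\lambda:=k\theta .
\]
Note that $1<\theta(1+c)<k+1$. In particular, $\lambda>k/(1+c)$.

We check (a) on three intervals. For $z\le1$, we have $K_\mu\le-(k+1)+\theta(1+c)<0$. For $1<z<k$, we have $K_\mu\le R(z-1)(k-z)/z-(k+2-z)\le0$ by \eqref{eq:T}. For $z\ge k$, we use $A(z)\ge\sigma/(z+\beta)$ and obtain
\[
K_\mu\le(z-1)\left(\sigma\frac{k+\beta}{z+\beta}-\theta(1-\sigma)\right)-(k+1)\le\beta-1<0 .
\]
Next, the identity $\lambda/\omega(z)=k+1+\theta(z-1)$ yields
\[
S(z)=(1+\theta)\,\omega(z)v(z)(z-1)\left(\sigma-\rho(z)\right).
\]
This gives (b), because $\rho(z)\ge\rho(1)\ge\sigma$ for $z\ge1$. If $\sigma=\rho(1)$, then $S\le0$ on $[-c,1]$ as well, and (c) follows. Otherwise $\sigma=1$ and $S=-pq'$, where
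\[
p(z):=(1+\theta)(1-z)\omega(z),\qquad q(z):=(z+\beta)v(z)+(c-\beta)v(-c).
\]
On $[-c,1]$, the function $p$ is non-negative and decreasing. Moreover $q(-c)=0$, and $q\ge0$ because $v$ is positive and non-increasing. Hence $\int_{-c}^tS\dd z=-p(t)q(t)+\int_{-c}^tp'q\dd z\le0$, which is (c).
\end{proof}

For $k=1$, Lemma~\ref{lem:key} places no restriction on $R$, and it shows that a positive stationary point of $U(\cdot\,;y)$ is its global maximizer. Together with Lemma~\ref{lem:sym}, this gives the following.

\begin{corollary}\label{cor:zeros}
If $\alpha$ is IGFR, then for every $R$ the equilibria are exactly the profiles $(x,\dots,x)$ with $0<x<W/c$ and $\Phi(x,nx)=0$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cases (ii) and (iii) follow from Lemma~\ref{lem:sym} and from Lemma~\ref{lem:key} with $y=0$ and $k=n$. In case (iv), the equation $\Phi(x,nx)=0$ becomes $(m(X)/X)(1-c/P(X))=1/n$ with $X=nx<H$, and the left side is strictly decreasing on the interval on which it is positive.

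For case (i), we add a standard total positivity argument \citep{Ka68,At02}. Suppose that $x<x'$ are two equilibrium outputs, and let $y=(n-1)x$ and $y'=(n-1)x'$. Since $\alpha$ is IFR, Lemma~\ref{lem:key} with $k=1$ gives $\Phi(x',x'+y)<0$. By \eqref{eq:Phi}, for every $s\ge0$ we can write $\Phi(x',x'+s)=\int_{\mathbb R}\chi(t)f(t+s)\dd t$, where $\chi$ does not depend on $s$, is negative for $t<t_0:=2x'+c$ and is positive for $t>t_0$. The integral vanishes for $s=y'$. So $t_0+y'$ is interior to the support of $\alpha$, and $f(t_0+y')>0$. Log-concavity gives, for all $t$,
\[
\chi(t)\left(f(t+y)f(t_0+y')-f(t_0+y)f(t+y')\right)\ge0 .
\]
Integrating, we get $\Phi(x',x'+y)\ge0$, a contradiction.

Finally, if $P(nW/c)<c$, then $\Phi(0,nx)<0$ for some $x\in(0,W/c)$, and so $\Phi(x,nx)<0$ by Lemma~\ref{lem:sym}. Existence follows from $\Phi(0,0)>0$ and Corollary~\ref{cor:zeros}.
\end{proof}

If $R\le1$, then Lemma~\ref{lem:key} applies to all $k$ at once. The usual comparison of market shares then removes the need for symmetry.

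\begin{corollary}\label{cor:hetero}
Let each firm $i$ have its own cost $c_i>0$, wealth $W_i>0$, utility $u_i\in\U_1$ and IGFR belief about $\alpha$ with finite mean. Then there is at most one equilibrium.
\end{corollary}
\begin{proof}
The first claim of Lemma~\ref{lem:sym} and Lemma~\ref{lem:key} do not use $\ex\alpha>c$, so they apply to each firm's function $\Phi_i$. Let $(x_i)$ and $(x_i')$ be equilibria with totals $X\le X'$. If $X=X'$, they coincide by Lemma~\ref{lem:sym} and \eqref{eq:foc}. If $X=0$, then $\Phi_i(0,X')\le\Phi_i(0,0)\le0$ for all $i$, which forces $X'=0$. If $0<X<X'$, some firm has $x_i'>0$ and $x_i/X\le x_i'/X'$. With $k=X'/x_i'$, we have $x_i\le X/k<x_i'$. Lemma~\ref{lem:key} gives $\Phi_i(X/k,X)>0$. Since $\Phi_i(x_i,X)\le0$, this contradicts Lemma~\ref{lem:sym}.
\end{proof}

\section{Multiple Equilibria}\label{sec:mult}
We now show that none of the bounds in Theorem~\ref{thm:main} can be raised. In the first construction, demand is almost deterministic, but there is a small chance of a price near zero.

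\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and let the firms be CRRA with coefficient $R$. If $R>T_0(n)$, there are an IFR intercept and $c,W>0$ for which the game has at least three equilibria. If $R>T_1(n)$, the same holds with an IGFR intercept.
\end{theorem}
\begin{proof}
Let $R>T_\gamma(n)$, so that $R>1$. For $1/(2n)<x<1/n$, define
\[
\Psi(x):=(nx)^\gamma\,\frac{1-(n+1)x}{\left(x(1-nx)\right)^R}.
\]
As $x$ ranges over $J:=(1/(2n),1/(n+1))$, the variable $z=(1-nx)/x$ ranges over $(1,n)$. On $J$, we have $\Psi>0$ and
\[
\frac{x\Psi'(x)}{\Psi(x)}=\gamma-\frac{n+1}{z-1}+R\,\frac{n-z}{z}.
\]
By \eqref{eq:T}, this is positive somewhere in $J$. We can therefore fix $x_1<x_2$ in $J$ and $B>0$ with $\Psi(x_1)<B<\Psi(x_2)$. At $x_3:=1/(n+1)$, we have $\Psi(x_3)=0<B$.

For small $W>0$, let $\varepsilon:=B(R-1)W^{R-1}<1$ and let $\alpha$ have the failure rate
\[
h(t)=\begin{cases}0,&t<1/2,\\ \varepsilon t^{-\gamma},&1/2\le t<1,\\ 1/\varepsilon,&t\ge1 .\end{cases}
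\]
Then $t^\gamma h(t)$ is non-decreasing, as required. Fix $x\in(1/(2n),1/n)$, evaluate \eqref{eq:Phi} at $X=nx$ with $c=0$, and let $W\to0$. The event $\alpha\ge1$ has probability tending to $1$, and given this event $\alpha-1$ is exponential with mean $\varepsilon\to0$. Its contribution to $\Phi(x,nx)$ therefore tends to $(nx)^{-\gamma}\Psi(x)$. On the event $nx<\alpha<1$, we substitute $\alpha-nx=t=W\tau/x$. Its contribution is
\[
B(R-1)\int_0^{x(1-nx)/W}(1+\tau)^{-R}\left(\frac tx-1\right)\frac{\F(nx+t)}{(nx+t)^\gamma}\dd\tau .
\]
Since $0\le t\le1$ and $R>1$, this tends to $-B(nx)^{-\gamma}$ by dominated convergence. The remaining states contribute nothing. Hence
\[
\Phi(x,nx)\longrightarrow(nx)^{-\gamma}\left(\Psi(x)-B\right).
\]
Fix $W$ so small that $\Phi(x,nx)$ has the signs $-,+,-$ at $x_1,x_2,x_3$. By continuity, these signs persist for small $c>0$, and we may also require $cx_3<W$ and $c<\ex\alpha$. Since $\Phi(0,0)>0$, there is a zero in each of $(0,x_1)$, $(x_1,x_2)$ and $(x_2,x_3)$. All three are equilibria by Corollary~\ref{cor:zeros}.
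\end{proof}

To reach every $R$ above the threshold, this proof makes wealth small relative to profits. The next example has wealth and profits of comparable size.

\begin{example}
Let $n=10$, $u'(w)=w^{-5}$ and $W=1$. Let $\alpha$ be uniform on $[0,11]$ with probability $0.3$ and uniform on $[11-\delta,11]$ with probability $0.7$. The density is non-decreasing on its support, so $\alpha$ is IFR and satisfies both distributional conditions of Theorem~\ref{thm:LM}. With $V=1+x(11-10x)$, direct integration shows that for $0<x\le1$, as $c,\delta\to0$,
\[
\Phi(x,10x)\longrightarrow\frac{7.7\,(1-x)}{V^5}+\frac{3}{110\,x^2}\left(\frac{1-V^{-3}}{3}-\frac{(1+x^2)(1-V^{-4})}{4}\right).
\]
At $x=0.8$, $0.9$ and $1$, the limit is approximately $-1.08\cdot10^{-4}$, $1.98\cdot10^{-4}$ and $-4.83\cdot10^{-3}$. By Corollary~\ref{cor:zeros}, there are at least three equilibria for all small $c,\delta>0$.
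\end{example}

Unlike IGFR, the DMRD property allows the density to drop abruptly. A risk averse firm magnifies such a drop when it occurs at states in which the price is close to zero. Corollary~\ref{cor:zeros} is no longer available, so we also have to exclude profitable deviations directly.

\begin{theorem}\label{thm:dmrd}
Let $n\ge2$ and let the firms be CRRA with any coefficient $R>0$. There are a DMRD intercept, supported on a bounded interval, and $c,W>0$ for which the game has at least three equilibria.
\end{theorem}
\begin{proof}
Let $\kappa=7/4$. Since $(n+1)/n<\kappa<2$, we can fix $\xi,b,\eta>0$ such that
\begin{equation}\label{eq:choice}
b+(n+1)\xi<\kappa\int_0^{n\xi}(1+\tau)^{-R}\dd\tau,\qquad\kappa(1+n\eta)^{2R+1}<2 .
\end{equation}
In particular, $n\eta<1/7$. For small $W>0$, put $c=W^2$ and $s=n+1+bW$, and let
\[
f(t)=\begin{cases}\kappa W^R,&0\le t<n,\\ W^{R+2},&n\le t<s,\\ M/W^2,&s\le t\le s+W^2,\end{cases}
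\]
where $M$ makes the total mass equal to $1$. All limits below are for $W\to0$, so that $M\to1$. On $[0,s)$, the failure rate tends to $0$ uniformly and $m$ is bounded, whence $m'=hm-1<0$ away from $t=n$. On the last interval, $m'=-1/2$. Since $m$ is continuous, $\alpha$ is DMRD for small $W$.

We first find three zeros. For bounded $x$, marginal utility is at most $u'(W-cx)=W^{-R}(1-xW)^{-R}$. So for $|x-1|\le\eta$, the states with zero price and the states in $[n,s)$ contribute $O(W^2)$ to $\Phi(x,nx)$. Uniformly for such $x$, we obtain
\[
\Phi(x,nx)=M\,\frac{s-(n+1)x}{\left(W+x(s-nx)\right)^R}+\kappa\int_0^{n(1-x)_+}\frac{t-c-x}{(1-xW+xt/W)^R}\dd t+O(W^2).
\]
At $x=1-\eta$, the integral tends to $0$ by dominated convergence, and $\Phi(x,nx)$ has a positive limit. At $x=1+\eta$, it has a negative limit. At $x=1$, we have $\Phi(1,n)/W\to b>0$. At $x=1-\xi W$, the substitution $t=W\tau$ and \eqref{eq:choice} give
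\[
\frac{\Phi(x,nx)}{W}\longrightarrow b+(n+1)\xi-\kappa\int_0^{n\xi}(1+\tau)^{-R}\dd\tau<0 .
\]
For small $W$, the signs at $1-\eta<1-\xi W<1<1+\eta$ are thus $+,-,+,-$, and there are three zeros in $(1-\eta,1+\eta)$. They are feasible outputs, since $W/c=1/W$.

Let $x^*$ be any of them and let $y=(n-1)x^*$. We show that $x^*$ maximizes $U(\cdot\,;y)$. If $x\ge s-y$, then $x>1$ while the price is at most $W^2$, so $\Phi(x,x+y)<0$. For $0<x<s-y$ with $x+y\ne n$, we use \eqref{eq:der} with $k=1$. If $x+y<n$, then $x<1+n\eta$ and the first term is at most $\kappa(1+n\eta)+o(1)$. If $x+y>n$, the first term is $O(W^2)$. All terms that contain $u''$ are non-positive. Finally, on the event $\alpha\ge s$, which has probability $M$, the firm's wealth is at most $W+(s-y)^2/4\le(1+n\eta)^2$ for small $W$. Hence, uniformly in $x$ and $x^*$,
\[
\frac{\partial^2U(x;y)}{\partial x^2}\le\kappa(1+n\eta)-2(1+n\eta)^{-2R}+o(1),
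\]
which is negative for small $W$ by \eqref{eq:choice}. The continuously differentiable function $U(\cdot\,;y)$ is therefore strictly concave on $[0,s-y]$ and decreasing afterwards. Its stationary point $x^*$ is its global maximizer, so each of the three zeros is an equilibrium.
\end{proof}

\begin{remark}
Since DMRD implies DGMRD, Theorem~\ref{thm:dmrd} completes Table~\ref{tab}. Since $T_0(n)\to1$, Theorem~\ref{thm:sharp} also shows that the bound $R\le1$ of Corollary~\ref{cor:hetero} is the best one that is independent of $n$, even for identical CRRA firms and an IFR intercept.
\end{remark}

\end{document}
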